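# A Polynomial-Time Approximation Scheme for FLaMECaST with Many Capacitated Sinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the FLaMECaST problem, sources in the plane are connected to capacitated sinks by a forest with $\lambda$ layers of capacitated Steiner vertices. An edge costs its length times its load to the power $\alpha$. We give a randomized polynomial-time approximation scheme for every fixed $\lambda$ and every fixed $\alpha\in(0,1)$. The positions, the number of sinks and all capacities are arbitrary, and no capacity is exceeded. Our main tool shows that a dynamic program of logarithmic depth can keep logarithmically many additive quantities near their targets in polynomial time, with sub-Gaussian errors.

## 1 Introduction

The cables of a solar farm form a hierarchy of panels, combiner boxes, inverters and transformers. Each device accepts a limited current, and a thicker cable costs more per meter but less per ampere. Bläsius, Csöre, Göttlicher, Schmidt and Yi [5] model such networks by the *Flow-weighted Layered Metric Euclidean Capacitated Steiner Tree* problem (FLaMECaST).

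They prove that for one intermediate layer and any $\alpha<1$, approximating it within a factor $1+\Theta(1/n)$ is NP-hard. Their approximation schemes need one sink, one intermediate layer, and sources on a circle or in convex position. This leaves open whether the instances behind the hardness result, which have many capacitated sinks, can be approximated well.

Approximation schemes based on Arora's random dissection [2] exist for several related problems in the plane:

- Polynomial-time schemes are known for $k$-median [3], uniform capacitated $k$-median [6], and spanning trees with a constant hop bound [12]. In these problems, the cost of an edge does not depend on its load.
- Geometric buy-at-bulk design with polynomial total demand has a quasi-polynomial scheme [7], and so does capacitated geometric network design [1]. These problems have no layers, and flows may split.

In FLaMECaST, a sink can accept a bundle of sources only if it has room for the whole bundle. Bundles of $\Theta(\log n)$ different orders of magnitude may be relevant in the same place. The usual remedy is to round the number of bundles of each size, as in vehicle routing [8]. Rounding errors add up over the levels of the dissection, so each number needs precision $1/\log n$. This alone leads to $n^{\Theta(\log\log n)}$ states.

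**Results.** For every fixed $\alpha\in(0,1)$, $\lambda$ and $\varepsilon>0$, we compute in polynomial time a valid layout of expected cost at most $(1+\varepsilon)\operatorname{opt}$ (Theorem 9). The sinks may have different capacities. By the hardness result of [5], the dependence on $1/\varepsilon$ cannot be polynomial unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Table 1 compares the settings.

| Positions | Sinks | Layers and exponent | Result |
|---|---|---|---|
| general | many | $\lambda=0$ or $\alpha=1$ | exact [5] |
| general | many | $\lambda=1$, $\alpha<1$ | NP-hard within $1+\Theta(1/n)$ [5] |
| equally spaced on a circle | one, at the center | $\lambda=1$ | approximation scheme [5] |
| convex | one | $\lambda=1$, $\alpha=0$, no capacities | approximation scheme [5] |
| **general** | **many** | **fixed $\lambda$, fixed $\alpha\in(0,1)$** | **randomized approximation scheme** |

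*Table 1: Results for FLaMECaST.*

The proof has three parts.

1. Section 3 constructs a near-optimal layout whose flow across the boundary of any cell has a short description. Its averaging argument is in the spirit of sparsity-sensitive patching [11].
2. Section 4 lets a dynamic program maintain $O(\log n)$ counters at a constant number of bits each.
3. Section 5 combines the two and repairs the remaining errors without exceeding any capacity.

Rounding schemes for several objectives [13] take superpolynomial time for $\Theta(\log n)$ objectives. Bamas, Li and Rohwedder [4] round linear programs over dynamic programs with polynomially many packing constraints, at the price of superconstant violation factors. We also use randomized rounding, together with Lagrangian prices as in multi-budget optimization [10]. We allow only logarithmically many constraints and obtain constant two-sided errors.

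## 2 Preliminaries

Forests are directed towards their roots. The *layer* of a vertex is its depth, and an edge has the layer of its lower end. The *load* $\ell(e)$ of an edge or vertex is the number of sources below it. Logarithms are binary.

**Problem Definition.** An instance consists of sources $S$ and sinks $T$ in the plane, an integer capacity for each sink, and integer capacities $c_1,\dots,c_\lambda\ge1$. A *layout* is a forest of height at most $\lambda+1$ with leaves $S$ and roots in $T$, together with positions for its Steiner vertices. It is *valid* if every sink respects its capacity and every Steiner vertex in layer $i$ has load at most $c_i$. Its cost is $\sum_e\operatorname{len}(e)\ell(e)^\alpha$.

We assume that a valid layout exists. By inserting Steiner vertices at the sources, we put all sources in layer $\lambda+1$.

Let $n$ be an upper bound on $|S|+|T|$, taken large in terms of $\alpha,\lambda,\varepsilon$. The notation $O(\cdot)$ may depend on $\alpha$ and $\lambda$. In bit counts and running times it may also depend on $\varepsilon$. We ignore the negligible errors from evaluating roots and powers with polynomially many bits.

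**Integer Coordinates.** Let $\Delta$ be the least value for which the sources can be assigned to sinks within distance $\Delta$, respecting capacities. Then $\Delta\le\operatorname{opt}\le n\Delta$. If $\Delta=0$ we are done, so scale to $\Delta=n^2$.

Join sources and sinks at distance at most $2n\Delta$. Translate the resulting components into a row with gaps $3n\Delta$. This does not affect layouts of cost at most $2n\Delta$, and we return the direct assignment whenever it is cheaper than our output. Rounding all vertices to integer points changes costs by $O(n)$. So we may assume integer coordinates of size $n^{O(1)}$ and $\operatorname{opt}=\Omega(n^2)$.

**Layered Flows.** A *layered flow* has its sources in layer $\lambda+1$, its sinks in layer $0$, and Steiner vertices in between. Possibly parallel *links* $e$ carry flow $f(e)>0$ from one layer to the next. Each source emits one unit, flow is conserved at Steiner vertices, and all vertex capacities hold. One outgoing link of each non-sink is designated as *free*.

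The *backward walk* from $u$ follows incoming links, chosen in proportion to their flow, until it reaches a source. Let $R(u)$ be its expected length.

**Lemma 1.** *A layered flow can be turned in randomized polynomial time into a valid layout of expected cost at most*
$$\sum_e\operatorname{len}(e)f(e)^\alpha+2\sum_{e=uv\text{ not free}}f(e)^\alpha R(u).$$

*Proof.* We first build a forest whose leaves are fractions of sources, working upwards. Suppose a tree of load $w$ has been built below $u$. Arrange its leaves in depth-first order on a circle of length $w$. Rotate the circle uniformly at random and cut it into arcs whose lengths are the flows leaving $u$. Each link receives a copy of the tree restricted to its arc. Every arc is uniformly distributed, so by induction the average path length below $u$ has expectation $R(u)$.

An edge $e'$ of the tree corresponds to an arc of length $\ell(e')$. If $e'$ is split, the copy for the free link costs no more than $e'$ did. A copy for another link $e$ has load at most $f(e)$. It exists only if an endpoint of the arc of $e$ lies in the arc of $e'$, which has probability at most $2\ell(e')/w$. Summing over $e'$ gives the bound. The forest has polynomial size because $\lambda$ is fixed.

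Finally, replace each cost function by its tangent at the current load, and compute an integral minimum-cost flow from the sources through this forest. By concavity, the cost does not increase. ∎

**Sub-Gaussian Variables.** Let $\|X\|_\psi=\inf\{s:\mathbb E\exp(X^2/s^2)\le2\}$. This is a norm, centering increases it by at most a constant factor, and $\Pr[|X|\ge x]\le2\exp(-x^2/\|X\|_\psi^2)$ [14]. We also use the sub-Gaussian form of Azuma's inequality: a sum of at most $m$ martingale differences, each of conditional norm at most $s$, has norm $O(\sqrt m\,s)$.

## 3 Structural Properties of Near-Optimal Layouts

The *reach* $r(e)$ of an edge is the least power of two that is at least $n$ and at least the length of $e$ and of every edge below it.

**Lemma 2.** *There is a valid layout of cost $(1+O(\varepsilon))\operatorname{opt}$ with $W_0:=\sum_e\ell(e)^\alpha r(e)=O_\varepsilon(\operatorname{opt})$.*

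*Proof.* Let $K=\varepsilon^{-1/\alpha}$, and process the Steiner vertices of an optimal layout upwards. Let $v$ have outgoing edge $e$. Let $\bar r$ be the load-weighted average reach of its incoming edges $e'$. The edges with $r(e')\le K\bar r$ stay at $v$. Those of each larger reach are attached to a new copy of $v$.

The $j$-th copy has load at most $2^{1-j}\ell(e)/K$, so the cost grows by $O(\varepsilon)\operatorname{cost}(e)$. Moreover, $\ell(e)^\alpha\bar r\le\sum_{e'}\ell(e')^\alpha r(e')$. Hence the copies of $e$ contribute at most
$$O(\operatorname{cost}(e))+(K+1)\sum_{e'}\ell(e')^\alpha r(e')$$
to $W_0$. The edges at the sources contribute $O(n^2+\operatorname{opt})$. Induction over the layers finishes the proof. ∎

A *cell* of level $k\le D$ is a half-open dyadic square of side $2^k$ in $[0,2^D)^2$. A *boundary pair* of a cell $Q$ of *depth* $j\ge0$ is an ordered pair of cells of level $\operatorname{lev}(Q)-j$, exactly one of which lies in $Q$.

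We now give each edge a level $h(e)$, its *home*, and define its *fee* as $\ell(e)^\alpha2^{h(e)}$. In a fixed layer, the *load* of a pair $(C,C')$ is the total load of the edges from $C$ to $C'$ with home at most $\operatorname{lev}(C)$.

**Lemma 3.** *There are $D$ and $2^\mu$ in $O_\varepsilon(\log n)$, an integer translation of the instance into $[0,2^D)^2$, and a valid layout $L^*$ with the following properties. Its edges are classified as good or bad and have homes in $[\log n,D]$.*

1. *We have $\operatorname{len}(e)\le2^{h(e)}$, and homes do not decrease towards the sinks. Both ends of a good edge lie in one cell of level $h(e)$.*
2. *The cost of $L^*$ is $(1+O(\varepsilon))\operatorname{opt}$. The bad edges have total fee $O(\varepsilon)\operatorname{opt}$, and all edges together have fee $W=O_\varepsilon(\operatorname{opt})$.*
3. *For each cell $Q$, every edge with exactly one end in $Q$ has home above $\operatorname{lev}(Q)-\mu$. The loads of all boundary pairs of $Q$ can be described up to a factor $2$ with $O(\log n)$ bits.*

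*Proof.* Start with Lemma 2. Fix a constant $a$ with $2^{-a}W_0\le\varepsilon\operatorname{opt}$. Choose $D$ so that $2^{D-a-3}$ exceeds $n$ and all coordinates, which we take to be nonnegative. Let $\mu=a+\lceil\log D\rceil$. Translate by a uniform integer vector in $[0,2^{D-1})^2$.

*Blocked levels.* Fix a source $s$ and a layer $i$. Let $e_i(s)$ be the edge of layer $i$ above $s$, and let $P$ be the path from $s$ to the upper end of $e_i(s)$. Let $L$ be the lowest level at which $P$ lies in one cell.

For $k\ge\log r(e_i(s))$, the *type* of $(s,i)$ at level $k$ is the sequence of level-$k$ cells containing the vertices of $P$. Let $N_k$ be the number of sources $s'$ for which $(s',i)$ has this type. Then $N_k$ is nondecreasing in $k$ and at most $n$. Such a level $k<L$ is *blocked* for $(s,i)$ if
$$k<L-\mu\qquad\text{or}\qquad\log(N_{k+1}/N_k)>4^{k-L+\mu}.$$
In both cases $L>k+\mu/2$, because $\log n\le2^\mu$.

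Fix an edge $e$ of layer $i$ and reach $r$, and condition on the translation modulo $r$. The sources below $e$ have $O(1)$ types at level $\log r$. This type determines which levels $k\ge\log r$ are blocked for $(s,i')$, for every $i'\ge i$. We claim that for each type and each $i'$,
$$\mathbb E\sum_{k\ge\log r\text{ blocked}}2^k=O(2^{-a}r).\tag{1}$$

The path is crossed by $O(1)$ lines of the grid of level $\log r$. Each belongs to the grid of level $j<D$ with probability $r/2^j$, and $L>j$ requires one of them to do so. Thus the first kind of blocked level contributes $O(rD/2^\mu)$.

For the second kind, fix a line and the value $u=k-L+\mu$. The line belongs to the grid of level $L-1\ge k+1$ with probability $r2^{u+1-\mu-k}$. Given this, the grids up to level $k+1$ are distributed as if the line belonged to the grid of level $D-1$. That distribution does not depend on $k$, and at most $D/4^u$ levels can have $\log(N_{k+1}/N_k)>4^u$. So the contribution is $O(r2^{-u}D/2^\mu)$. Summing over $u$ proves (1).

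*Homes.* Let $h_i(s)$ be the least level that is at least $\log r(e_i(s))$ and exceeds all levels blocked for some $(s,i')$ with $i'\ge i$. Replace each edge of layer $i$, together with its lower end, by one copy for each vector $(h_1(s),\dots,h_i(s))$ among its sources. This creates $O(1)$ copies.

Call an original edge $e$ *cut* if its subtree and its upper end do not lie in one cell of level $\log r(e)+a$. Call it *bad* if it or an edge above it is cut, which has probability $O(2^{-a})$. Copies of bad edges are bad and get home $h_i(s)$.

If $h_i(s)>\log r(e_i(s))$, then $e_i(s)$ is cut, since $\mu/2\ge a$ for large $n$. Hence the remaining edges are not split. They are good and get home $\log r(e)+a$. This gives Property 1.

The expected cost grows by a factor $1+O(2^{-a})$. By (1), the expected fee of the bad edges is $O(2^{-a}W_0)$. The good edges have fee at most $2^aW_0$. So some translation satisfies Property 2.

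*Boundaries.* A good edge leaving or entering $Q$ has home above $\operatorname{lev}(Q)$. A bad one has home at least $L-\mu>\operatorname{lev}(Q)-\mu$. We write down the loads of the constantly many relevant pairs of depth less than $a$.

Consider a type at a level $k$ of depth $j\ge a$ whose last two cells form a boundary pair. All its sources have a cut edge in layer $i$, and either all or none of them satisfy $h_i(s)\le k$. In the first case call the type *active*. The load of a pair is the sum of $N_k$ over its active types.

If a type of depth $j>a$ is active, then so is the corresponding type one level higher, and $\log(N_{k+1}/N_k)\le4^{\mu-j}$. Going down from depth $a$, each value $\lfloor\log N_k\rfloor$ therefore takes $O(1+\mu-j)$ bits. There are $O(2^j)$ possible types of depth $j$, and
$$\sum_{j<\mu}2^j(1+\mu-j)=O(2^\mu).\qquad∎$$

## 4 Dynamic Programs with Logarithmically Many Counters

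A *program* is a rooted tree with $n^{O(1)}$ nodes, depth $O(\log n)$ and at most four children per node. Each node has $n^{O(1)}$ *states*. A *transition* is an allowed combination of states for a node and its children, and has a cost in $[0,n^{O(1)}]$. A *run* assigns states to all nodes using only transitions.

A state may *open* counters, each with a *target* $T_j\ge0$. The state of a leaf determines its contribution to each counter opened above it. Nonzero contributions are positive and lie between $n^{-O(1)}$ and $n^{O(1)}$. The *value* $X_j$ of a counter is the sum of its contributions.

A run is *exact* if $|X_j-T_j|\le1$ for all counters, and $\sum_j\log(2+T_j)=O(\log n)$ along every root–leaf path, with a fixed implicit constant.

**Theorem 4.** *If a program has an exact run of cost $C^*$, then one can sample in polynomial time a run of expected cost at most $C^*+1$ with the following property. For each counter, conditioned on the state that opens it, $\|X_j-T_j\|_\psi$ is at most an absolute constant.*

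The rest of this section proves the theorem. We extend the states by $O(\log n)$ bits so that each counter becomes a sum over many small parts of the tree. We then control only the mean of each part.

We often *track* a nonnegative sum: each node stores an interval that contains the sum of the intervals of its children. Since the depth is logarithmic, relative precision $1/N$ costs $O(\log N+\log\log n)$ bits. Let $g=\lceil(\log\log n)^2\rceil$.

### 4.1 Batches

Let $N_j$ be $2+T_j$ rounded up to a power of two. If $N_j\ge\log n$, we track $X_j$ with $O(\log N_j)$ bits and check that $|X_j-T_j|\le2$.

Every other counter is *young* until the first node $q$ that is a leaf, has depth divisible by $g$, or has at least $g$ young counters. There the young counters form a *batch*. Each is replaced by a *local counter* for the contribution $X_j(q)$ below $q$. The local counter has a scale $s_j\in[4^{-g},1]$ and a target that is a multiple of $s_j$ and at most $N_js_j$.

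While a counter is young, we track its local scales and targets. We check that the scales sum to at most $7$ and the targets to $T_j\pm8$. By the triangle inequality, it then suffices to achieve an error of norm $O(s_j)$ for each local counter.

For the exact run, number the counters of a batch in order of opening. Let $s_j$ be the least power of two that is at least $4^{-g}$ and at least $2^{i-j}X_i(q)/N_i$ for all $i\le j$. Round $X_j(q)$ down to obtain the target. A counter is replaced at no more than $4^g$ nodes, so its scales sum to at most $6$, and both checks pass.

The sequence $\log s_j$ drops by at most one per step. So the scales of a batch of size $k$ take $O(k+g)$ bits. A path contains $O(\log n/g)$ batches, so we can afford $O(g)$ extra bits for each.

Split a batch into $O(\log\log n)$ *families* with a common value $N=N_j$. Divide each local counter by $Ns_j$, and pad each family with zero counters to size $2^R$. In the exact run, all values are now at most $1$. We need errors of norm $O(1/N)$ and may spend $O(2^R\log N+\log\log n)$ bits per family.

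### 4.2 Clusters

We use a standard way of partitioning trees, going back to Frederickson [9].

**Lemma 5.** *A rooted tree with at most four children per node and total node weight $\omega$ has a partition into at most $1+10\omega$ connected parts, each a single node or of weight at most $1$. After contracting the parts, each node still has at most four children.*

*Proof.* Going upwards, mark a node if it and the nodes below it that are not separated from it by a mark weigh more than $1$. Then also mark lowest common ancestors of marked nodes, for at most $2\omega$ marks in total. Use the marked nodes and the components of the rest as parts. Each component has at most one marked child. ∎

A *group* $G$ of *rank* $r\le R$ is a dyadic interval of $2^r$ counters in a family. Its *parent* is the group of rank $r+1$ containing it. Let $z_G$ be the sum of the contributions to its counters. For a large absolute constant $B$, set
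$$\rho_r=N^{-2}B^{-r},\qquad m_r=40\cdot2^r/\rho_r,\qquad e_r=1/(Nm_r).$$

For each group, a run must partition the subtree of the batch into at most $m_r$ connected *clusters*, subject to three conditions.

1. If $r=R$, each cluster other than a single leaf has $z_G\le2\rho_R$.
2. If $r<R$, each cluster is a union of at most $80B$ clusters of the parent group. A leaf with $z_G>\rho_r$ is a cluster by itself.
3. Each cluster has a target, which is a multiple of $e_r$ in $[0,2^r]$. It is at most $\rho_r$ unless the cluster is a single leaf. For $r=0$, the targets sum to the local target up to $2/N$.

We check Condition 1 by tracking. The others need integer counts and sums with $O(r+\log N)$ bits per group, which is within our allowance.

The exact run has such partitions, with $z_G\le\rho_r$ on all clusters other than single leaves. For $r=R$, apply Lemma 5 with weights $z_G/\rho_R$. For $r<R$, apply it to the contracted tree of the parent group with weights $1/(80B)+z_G/\rho_r$. These weights sum to at most $m_r/20$. Obtain the targets by rounding down.

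### 4.3 Prices

We now construct a random run with the following property. For each cluster, conditioned on all random choices above its top node,
$$|\mathbb E\,z_G-\text{target}|\le4e_r.\tag{2}$$

A *price vector* $p$ at a node has one real entry for each group of each family $\mathcal F$ present there. Let $\|p\|_{\mathcal F}=\sum_{G}|p_G|e_r$, summed over the groups of $\mathcal F$. Given numbers $\Lambda_{\mathcal F}\ge\|p\|_{\mathcal F}$, let $\lceil p\rceil_\Lambda$ round each $p_G$ *up* to a multiple of the largest power of two not exceeding $\Lambda_{\mathcal F}/2^{R+1+r}$.

We add a dummy root. At depth $d$ we allow $n^{-c}\le\Lambda_{\mathcal F}\le n^{c'd}$, for constants $c'\gg c\gg1$. The resulting rounded vectors form the *net*.

The net has polynomial size. Each family has $O(\log^2n)$ values of $\lfloor\log\Lambda_{\mathcal F}\rfloor$. For each value, the integer multipliers $v_G$ satisfy $\sum_G|v_G|e_r/2^r=O(2^R)$. This leaves $2^{O(2^R)}\prod_G(2^r/e_r)=N^{O(2^R)}$ choices.

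For each node $q$, state, and net vector $p$, we compute at most one *entry*, which is a random run of the subtree. Its *value* is $\mathbb E[\text{cost}+p\cdot z]$, where $z_G$ now denotes the contribution of the subtree to the cluster containing $q$.

Entries at leaves are trivial. At an inner node we try all transitions. For each child, we solve a linear program over all mixtures of its entries with the prescribed state:

- The objective is the expected cost plus $p_G\,\mathbb E z_G$ for each cluster that continues into the child.
- The constraints are $|\mathbb E z_G-\text{target}|\le3e_r$ for each cluster that starts at the child.

We keep the best transition and sample the children independently. Rounding the mixture weights to $O(\log^3n)$ bits keeps all numbers short, affects values negligibly, and gives (2).

**Claim.** *For all allowed $p$ and $\Lambda$, the entry for $q$, its state in the exact run, and $\lceil p\rceil_\Lambda$ exists. Its value is at most*
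$$\text{cost}^*(q)+p\cdot z^*(q)+\sum_{\mathcal F}\Lambda_{\mathcal F}\,\omega_{\mathcal F}(q)+n^{-c}f(q).$$

Here stars refer to the exact run below $q$, and $f(q)$ counts the families created strictly below $q$. The number $\omega_{\mathcal F}(q)\le1$ is the sum over all groups of the entire contribution below $q$ in the exact run, each divided by $2^{R+1+r}$.

*Proof.* At a leaf, the third term pays for rounding. At an inner node of depth $d$, the bound is the cost of the transition plus a share $V$ for each child. Fix a child, and let $\operatorname{obj}$ be the objective of its linear program.

Let $\pi$ be any prices for the clusters starting at the child, with total norm $\|\pi\|\le n^{c'(d+1)}/2$. Let $p'$ agree with $p$ on continuing clusters and with $\pi$ on the others. Let $\Lambda'_{\mathcal F}=\Lambda_{\mathcal F}+\|\pi\|_{\mathcal F}$, with $\Lambda_{\mathcal F}=n^{-c}$ for new families.

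The rounding grids are nested. So $\lceil p'\rceil_{\Lambda'}$ is at least $\lceil p\rceil_\Lambda$ on continuing clusters and at least $\pi$ on the others. Contributions are nonnegative, so by induction the corresponding entry of the child satisfies
$$\operatorname{obj}+\pi\cdot\mathbb Ez\le V+\pi\cdot z^*+\|\pi\|.$$
Each $z^*_G$ is within $e_r$ of its target. Therefore
$$\operatorname{obj}+\pi\cdot(\mathbb Ez-\text{target})-2\|\pi\|\le V.$$

The left side is concave in $\pi$ and linear in the mixture. By the minimax theorem, one mixture satisfies this inequality for all $\pi$. Taking $\pi=0$ gives $\operatorname{obj}\le V$. Also $V-\operatorname{obj}\le n^{c'd+O(1)}$, which is at most the largest allowed norm. Taking $\pi$ of that norm on a single coordinate shows that the mixture is feasible. ∎

At the root, the claim gives expected cost at most $C^*+1$.

### 4.4 Concentration

We show by downward induction on $r$ that every cluster other than a single leaf satisfies $\|z_G\|_\psi\le c_1\rho_r$, conditioned on the choices above it. Here $c_1=O(B)$. For $r=R$ this is Condition 1.

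For $r<R$, reveal the at most $80B$ clusters of the parent group inside the cluster, from the top down. Those that are single leaves add at most $80B\rho_r$ to $z_G$. On the others, we bound $z_G$ by the contribution to the parent group. By (2), each of these contributions has conditional mean at most $2\rho_{r+1}$. Azuma's inequality gives
$$\|z_G\|_\psi=O(B\rho_r)+O(\sqrt B)\,c_1\rho_{r+1}.$$
Since $\rho_{r+1}=\rho_r/B$, this is at most $c_1\rho_r$ for large $B$.

Finally, reveal the clusters of a single counter from the top down. A single leaf is determined by the choices above it. So the total deviates from the sum of the conditional means by a variable of norm $O(\sqrt{m_0}\,\rho_0)=O(1/N)$. By (2) and Condition 3, that sum is within $6/N$ of the local target. This proves Theorem 4. ∎

## 5 Solving General Instances

Our program chooses vertices and half-edges, but no edges. It records exactly how much mass moves between neighboring cells. Any half-edges of equal total mass can be joined by splitting them, at a price proportional to their fees. We can afford this for a small part of the layout. For the rest, counters certify that the two ends have nearly equal loads.

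After $\varepsilon$, we choose the following constants in order:

- a large integer $t$;
- a small power of two $\delta$ with $\delta^\alpha\le1/8$;
- a large $\kappa$;
- a small $\eta$;
- a smaller $\xi$.

We write $X\lesssim Y$ if $X\le cY$ for a constant $c$ that does not depend on $n$, $\eta$ or $\xi$. A counter with *tolerance* $\tau$ is divided by $\tau$ before Theorem 4 is applied. A hat denotes rounding down to a power of two, with $\hat0=0$.

### 5.1 The Dynamic Program

**Stubs.** The tree of the program is the tree of cells. Below each cell of level $0$ we attach a balanced binary tree of $(\lambda+2)n$ places for vertices. Below each place we attach a balanced binary tree of $n+1$ places for half-edges, which we call *stubs*.

A source or Steiner vertex in layer $i$ has one *plug* of layer $i$. A Steiner vertex or sink in layer $i-1$ has *sockets* of layer $i$. Plugs and sockets are the two *sides*. Each stub has an integer load $w$, a home $h\in[t,D]$ and fee $w^\alpha2^h$, and it may be *marked*. We require the following.

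- The plug of a source has load $1$, and all capacities hold.
- The plug of a Steiner vertex has the total load of its sockets, and a home at least as high as theirs.
- In each layer, each side has total load $|S|$.

A stub is divided into *pieces*. The piece at level $k$ has mass $(1-\delta)\delta^{k-h}w$ for $h\le k<D$, and the rest is at level $D$. It belongs to the cell of its level containing the stub.

Everything below exists separately for each layer, and masses are counted separately for each side. Among the stubs below a node $q$, let $x_k(q)$ be the mass at level $k$ and $A_k(q)$ the mass at levels up to $k$. Then $x_{k+1}(q)\ge\delta x_k(q)$.

**Channels and Budgets.** For equal or touching cells $C,C'$ of the same level, a run declares a *channel* of mass $F(C,C')\ge0$. These masses sum to $|S|$.

Let $M(C)$ be the total mass of the channels from $C$ on the plug side, and of those into $C$ on the socket side. Let $A(C)$ be the sum of $M$ over $C$ and its descendants, and let $m(C)=F(C,C)$. We require
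$$M(\text{parent of }C)\ge\delta M(C)/2.\tag{3}$$

Each cell also has a *budget* $b(C)$, which is a power of two. Budgets differ by a factor of at most $16$ between parent and child, and across channels of positive mass.

**Owners.** We must ensure that $A(C)$ nearly agrees with the actual mass, with an error that is small relative to $M(C)$. The difficulty is that $M(C)$ can be far smaller than $A(C)$. The next lemma chooses suitable counters. Let $\nu(k)$ be the exponent of $2$ in $k$.

**Lemma 6.** *Let $x_1,\dots,x_g>0$, let $\tau_k=\xi x_k/2^{\nu(k)}$, and let $V=\sum_k|\log(x_{k+1}/x_k)|$. One can compute a tree on $\{0,\dots,g-1\}$ with edge tolerances $\sigma$ such that the tolerances on the path from $k\ge1$ to $0$ sum to at most $2\tau_k$, and*
$$\sum_{\text{edges }k<k'}\log\Big(2+\frac{x_{k+1}+\dots+x_{k'}}{\sigma_{kk'}}\Big)=O_\xi(g+V).$$

*Proof.* Place point $k$ at position $x_1+\dots+x_k$ with weight $1/\tau_k$. Give point $0$ infinite weight. Recursively split each set of points at the midpoint of its range.

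The representative of a set is that of its heavier part. Join it to the representative of the lighter part by an edge whose tolerance is the inverse weight of the lighter part. Along the path from $k$ to $0$, these weights start at $1/\tau_k$ or more and at least double. This proves the first claim.

For a power of two $u$, call a split *active* if both parts weigh more than $1/u$ and the range is longer than $4u$. The term of an edge is at most $O(1)$ plus the number of $u$ for which its split is active.

Fix $u$. Consider the parts produced by active splits that contain no further active split. They are disjoint, and at least as many of them avoid $0$ as there are active splits. Such a part $\{k_1,\dots,k_2\}$ has weight above $1/u$ and satisfies $x_{k_1}+\dots+x_{k_2+1}>u$. One of three cases applies to these terms.

- They cross $u$. Over all $u$, this happens $O(g+V)$ times.
- They are all at most $u$. Then their ratios $x_k/u$ sum to more than $1$, and $\sum_{u\ge x_k}x_k/u\le2$.
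- They all exceed $u$. Then the values $\min(1,u/\tau_k)$ sum to at least $1$, and $\sum_{u<x_k}\min(1,u/\tau_k)=O_\xi(1+\nu(k))$.

Since $\sum_k\nu(k)\le g$, the second claim follows. ∎

Divide the levels into *blocks* of $g$ consecutive levels. A cell at the lowest level of a block is an *owner* of this block. For each level $k$ of the block, an owner $q$ has three kinds of data:

- a bound $\beta_k(q)$, a power of two within a factor $2$ of the adjacent bounds;
- for each side, a *scale* $\tilde x_k(q)$, which is zero or a power of two;
- for each side, a *claim* $\tilde A_k(q)$.

We require
$$\tilde x_{k+1}\ge\delta\tilde x_k/2,\qquad\tilde x_k\le\tilde A_k-\tilde A_{k-1}\le5\tilde x_k.\tag{4}$$
A level of scale zero has claim zero and must contain no piece from below $q$. Number the other levels $1,\dots,g'$, and let $\tau_k=\xi\tilde x_k/2^{\nu(k)}$.

The claims arise as follows. We track $A_k$ by intervals, starting at the leaves, for the last level $k$ of each block. The claims $\tilde A_0$ and $\tilde A_{g'}$ are the left endpoints of these intervals. We set $\tilde A_0=0$ if level $0$ has scale zero or does not exist. The two intervals must have lengths at most $\min_k\tau_k$ and $\eta\tilde x_{g'}$, respectively.

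The owner applies Lemma 6 to its scales. For each edge $kk'$, it opens a counter for $A_{k'}-A_k$ with tolerance $\sigma_{kk'}$. The remaining claims are obtained from $\tilde A_0$ by adding and subtracting targets along the tree.

For a level $k$ other than the last one of its block, the owner stores the interval $\tilde A_k\pm\eta\tilde x_k$. We track the sum of these intervals up to level $k$. For each cell $C$ of level $k$, we require
$$\text{interval for }A_k(C)\subseteq[A(C),A(C)+10\eta M(C)],\qquad\sum_{q\subseteq C}\beta_k(q)\le b(C).\tag{5}$$
The sum is over the owners of the block of $k$. The first condition is omitted at the root.

**Charges.** Errors in one layer can make it expensive to split vertices in the layers above. The following quantities control this effect. Let $C_k$ be the level-$k$ cell containing an owner $q$. Using the plug side, define
$$\gamma_k(q)=\max_{k'}2^{-|k-k'|}\,b(C_{k'})\,\tilde x_{k'}(q)/\hat M(C_{k'}).$$
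The maximum is over the levels of positive scale in the block, for which we require $M>0$. It is zero if there are none.

For a vertex $v$ whose plug has layer $i$ and load $w$, define $\varphi(v)$ by
$$w\,\varphi(v)=\kappa^iw^\alpha+\sum_{\text{pieces}}\frac{p\,\gamma_k(q)}{2^k\tilde x_k(q)}.\tag{6}$$
Here $p$, $k$ and $q$ are the mass, level and owner of a piece of the plug. For sinks let $\varphi=0$.

The *charge* of a piece is $2^kp^\alpha$, plus $2^kp\,\varphi(v)$ if it belongs to a socket of $v$. For each level, an owner opens a counter for the total charge on both sides. Its target is at most $\beta_k(q)$ and its tolerance is $\xi\beta_k(q)$. A marked socket of $v$ with layer $i$ and load $w$ must satisfy $\varphi(v)\le\kappa^iw^{\alpha-1}$.

**Plans.** Let $w_j=(1+\delta)^j$. A load in $[w_j,w_{j+1})$ has *class* $j$, and there are $J=O_\delta(\log n)$ classes. The *subcells* of a cell $C$ of level $k\ge t$ are its descendants $C'$ of level $k-t$. Define thresholds by
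$$\theta(C')^{1-\alpha}=\frac{\eta\,2^k\hat m(C')}{b(C)},\qquad\Theta(C)^{1-\alpha}=\frac{2^k\hat m(C)}{\eta\,b(C)}.\tag{7}$$

Marked stubs in $C$ with home $k$ may only have classes with $w_j\le\Theta(C)$. Such a class is *light* in $C'$ if $w_j<\theta(C')$. Otherwise it is in the *window* of $C'$.

The *plan* of $C$ gives, for these classes, a number $n_j(C',C'')$ of planned edges from each subcell $C'$ to each subcell $C''$. Summing over all entries, we require
$$\sum n_jw_j^\alpha2^k\le b(C),\qquad\sum n_j(1-\delta)^2w_j\le m(C).\tag{8}$$

For each side and each class $j$ in its window, $C'$ opens a counter. Every marked stub of class $j$ and home $k$ contributes $w_j^\alpha2^k$ to it. The target is this amount times the planned number of such stubs. The tolerance is $\eta b(C)$ divided by the size of the window.

**Cost and States.** The *planned cost* is the sum of $w_j^\alpha$ times the largest distance between $C'$ and $C''$, over all planned edges. For a constant $\Gamma=\Gamma(\alpha,\lambda)$ fixed in Lemma 8, the cost of a run is
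$$\text{planned cost}+\Gamma\Big(\sum_{\text{unmarked}}\text{fee}+(\delta^\alpha+2^{-t})\sum_{\text{all stubs}}\text{fee}\Big)+\sqrt\eta\,\sum(b+\beta+\gamma).\tag{9}$$

The state of a node $q$ contains the following.

- The values $b,\hat M,\hat m$ of the cells containing $q$, and the values $\tilde x,\beta$ of the owners containing $q$.
- The exact total loads below $q$, the tracked intervals, and the targets of the counters it opens.
- For a cell, the exact values $A,M,m$, and the plans of $q$ and its $t$ nearest ancestors.
- For a cell, all positive channels that are boundary pairs of $q$, with the budget of the inner cell.
- Below a place for a vertex, the data of this vertex and, at a leaf, of the stub.

All requirements can be checked in transitions. In particular, a channel is compared at the lowest cell containing both ends. We admit the states that have $O(\log n)$ bits in the encodings given next, with all nonzero numbers between $n^{-O(1)}$ and $n^{O(1)}$.

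### 5.2 From a Layout to a Run

**Lemma 7.** *For the translation of Lemma 3, the program has an exact run of cost $(1+O(\varepsilon))\operatorname{opt}$.*

*Proof.* Give each edge of $L^*$ a plug and a socket with its load and home. We define the remaining data, bound the cost, and then describe the encodings.

*Masses.* For cells $C,C'$ of level $k$, consider the edges from $C$ to $C'$. Let $X$ be their mass at level $k$, and $Y$ their mass at levels up to $k$. Choose $\tilde Y\in[Y-6\eta X,Y-3\eta X]$ as a multiple of $\widehat{\eta X}$, with $\tilde Y=0$ if $X=0$. At the root let $\tilde Y=|S|$.

Let $F(C,C')$ be $\tilde Y$ minus the values $\tilde Y$ of all pairs of children. Then $F=(1\pm6\eta/\delta)X$, which gives (3). Below the root, $A_k(C)-A(C)$ lies between $3\eta x_k(C)$ and $6\eta x_k(C)$.

Choose scales in $(x_k/4,x_k/2]$, and round the values of the counters from Lemma 6 down to multiples of their tolerances. Track intervals with additional length at most $\xi(\delta/4)^gx_k$. Then the conditions on their lengths hold, and the inner claims have error at most $3\tau_k$. This gives (4) and the first part of (5).

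*Budgets.* We define budgets in the order of the layers $i=1,\dots,\lambda+1$, since the charges of layer $i$ depend only on earlier layers.

Let $\beta_k(q)$ be the least power of two that is at least a negligible $n^{-c}$, and at least $2^{-|k-k'|}$ times the charge at each level $k'$ of the block. Round the charges down to multiples of $\xi\beta_k(q)$ to obtain targets.

Join each cell to its parent and to the cells of its level that touch it. This graph has degree at most $13$. Let $b(C)$ be the least power of two that is at least $2\cdot16^{-d}\sum\beta$ for every cell at distance $d$, where $\sum\beta$ is the sum in (5) for that cell.

Let $B_i=\sum(b+\beta+\gamma)$ in layer $i$, and let $I_i$ be the part of its charges involving $\varphi$. All the smoothing sums are geometric, so $B_i=O(W+I_i)$. Sockets have homes no higher than the plug of their vertex, so (6) gives $I_{i+1}=O(\kappa^iW+B_i)$. Since $I_1=0$, both $B_i$ and $I_i$ are $O(\kappa^{i-1}W)$.

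*Marks and plans.* Mark both stubs of each good edge, unless its class exceeds $\Theta$ or its socket violates the condition on $\varphi$.

In a cell $C$, edges of the first kind have total load $O(m(C))$. By (7), their total fee is $O(\eta b(C))$. Edges of the second kind in layer $i$ have total fee $O(I_i/\kappa^i)=O(W/\kappa)$.

Plan the marked edges, rounding each number down to a multiple of
$$\big\lceil\eta b(C)/(4^tJw_j^\alpha2^k)\big\rceil.$$
Then (8) holds, and all counters are within their tolerances. The planned cost is at most $\operatorname{cost}(L^*)+O(2^{-t}W)$. Hence (9) is at most
$$(1+O(\varepsilon))\operatorname{opt}+O(\delta^\alpha+2^{-t}+1/\kappa+\sqrt\eta\,\kappa^\lambda)\,W.$$
This is $(1+O(\varepsilon))\operatorname{opt}$ by the choice of constants.

*Encodings.* Along a path towards the root, each of $b,\hat M,\hat m,\tilde x$ is at least a constant times its predecessor. The nonzero terms lie in a polynomial range. So their logarithms have total variation $O(\log n)$, and the sequences take $O(\log n)$ bits. The bounds $\beta$ take $O(g)$ bits per block. Exact masses take $O(\log n)$ bits each.

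For the intervals, let $\eta'=\xi(\delta/4)^g/(c\log n)$ with a large constant $c$. At a node of height $H$, use the interval $A_k\pm2H\eta'x_k$, widened by $\eta x_k$ when it sums claims. Round it outwards to multiples of $\widehat{\eta'x_k}$. Since $x_k$ is additive, this contains the sum of the intervals of the children.

A state holds $O(g+\log n/g)$ intervals, at levels at most $g$ apart. We have $A_k-A_{k-g}\le g\delta^{-g}x_k$. So each interval after the first takes $O(g)$ bits, given the previous one. The at most $g$ sums of bounds $\beta$ are tracked with $O(\log\log n)$ bits each.

For a boundary pair of depth $j$, Lemma 3 gives $X\ge(1-\delta)\delta^{\mu-j}Y$, and it describes $Y$ up to a constant factor. So $\tilde Y$ takes $O(1+\mu-j)$ further bits. Each budget takes $O(1)$ bits given that of its parent. The boundary therefore takes $O(2^\mu)=O(\log n)$ bits.

A plan consists of $O(J)$ integer multipliers with sum $O(J)$, so it takes $O(\log n)$ bits.

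It remains to bound $\sum\log(2+T_j)$ along a path, which also bounds the bits for targets. The charge counters contribute $O(1)$ per level. The counters from Lemma 6 contribute $O(\log n)$ by the variation bound for $\tilde x$. By (8), the counters of a window contribute an amount linear in its size.

By (7), this size is $O(1+\log(\hat m(C)/\hat m(C')))$ if $m(C')>0$, and these terms sum to $O(\log n)$. The case $m(C')=0<m(C)$ occurs at most $t$ times, and the window is empty if $m(C)=0$. ∎

### 5.3 From a Run to a Layout

**Lemma 8.** *For a suitable $\Gamma=\Gamma(\alpha,\lambda)$, the run sampled by Theorem 4 can be turned in polynomial time into a valid layout whose expected cost is at most the expected cost of the run.*

*Proof.* We build a layered flow in four steps and apply Lemma 1. The steps divide pieces into *fragments* and move them between cells. No vertex is moved, and no load changes.

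**Step 1: Making the claims true.** For an owner and a side, call the gap after level $k$ *calm* if $|A_k-\tilde A_k|\le\eta\tilde x_k$. The gaps after levels $0$ and $g'$ are calm. The calm gaps divide the levels into *stretches*.

Within a stretch, distribute all pieces over its levels in the same proportions, so that $A_k=\tilde A_k$ at its inner gaps. By (4), level $k$ then has mass in $[\tilde x_k/2,6\tilde x_k]$. All tracked intervals now contain the actual masses.

For an owner $q$ and a level $k$, let $H$ be the largest length of a stretch containing $k$ on either side, or $1$ if there is none. Define
$$Z=\max\Big(2^{H-1},\ \frac{\text{charge at level }k\text{ below }q}{2\beta_k(q)}\Big).$$
The original pieces at this level and all their fragments inherit $Z$. They are *troubled* if $Z>1$.

By Theorem 4 and Lemma 6, we have $\|A_k-\tilde A_k\|_\psi=O(\tau_k)$. If $H>2^r$, then on some side one of the two nearest gaps at multiples of $2^r$ is not calm. This has probability $O(\exp(-\Omega((2^r\eta/\xi)^2)))$. The charge also has sub-Gaussian error. So for each constant $c$, conditioned on the state of $q$,
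$$\mathbb E[Z^c\,\mathbf 1_{Z>1}]\to0\quad\text{as }\xi\to0,\text{ uniformly in }n.\tag{10}$$

**Step 2: Executing the plans.** Consider a marked stub of class $j$ whose home piece is untroubled. This piece contains a *core* of mass $(1-\delta)^2w_j$. We treat each planned edge as follows, and skip it if a required core is not available.

- If its class is in the window at both ends, we link a plug core to a socket core. These cores are *paired*.
- If its class is in the window at one end and light at the other, we take a core from the first end. We *relocate* it to the subcell at the light end.
- If its class is light at both ends, we do nothing.

We also relocate each core of a light class to its own subcell. Unused cores remain part of their pieces. All fragments other than paired cores are *loose*.

Cores relocated to a subcell $C'$ of a level-$k$ cell $C$ have mass below $\theta(C')$. By (5) and (8), their masses to the power $\alpha$ sum to at most $3b(C)/2^k$. By (7), their total mass is therefore at most $3\eta m(C')$.

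A core remains unused only because of a counter error or a troubled stub of its class, at one of the two ends. So the stubs with unused cores have expected total fee $\lesssim\eta\,\mathbb E\sum b$, plus a constant times the expected troubled charge.

**Step 3: Balancing.** Let $U(C)$ be the mass now held by $C$ and its descendants, minus $A(C)$. By (3), (5) and the bound on relocated mass, $0\le U(C)\lesssim\eta M(C)$. At the root, $U=0$.

After Step 1, the cell $C$ held mass at least $M(C)/2$, by (3) and (5). At least $\delta M(C)/2$ of it lies outside cores. Each cell passes mass $U(C)$ to its parent, taking the same fraction from each of its loose fragments from Step 1. For small $\eta$, this fraction is at most $\delta$.

Now each cell holds exactly $M(C)$, of which at least $\delta M(C)/4$ is loose. For small $\eta$, relocated cores make up at most a $2^{-t}$ fraction of the loose mass.

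**Step 4: Linking.** Subtract the paired mass from $F(C,C)$, which is possible by (8). For each cell and side, arrange the loose fragments on a circle and rotate them independently and uniformly. Cut the circle into fixed arcs for the channels. Overlay the two arcs of each channel, and create a link for each overlap of two fragments.

This gives a layered flow. The *principal* fragment of a plug is its core if the core is used. Otherwise it is what remains of the home piece, or any fragment if that piece is troubled. The link at the start of the principal fragment is free.

**The cost of the links.** A link between loose fragments at level $k$ has length $O(2^k)$, plus the planned distance for each end relocated by a plan. Each planned distance is $O(2^{k+t})$.

Every such link begins at the start of a fragment or of a channel. In the first case, its flow is at most the mass of that fragment. Its other end is distributed in proportion to mass, so it is relocated with probability at most $2^{-t}$. In the second case, which occurs at most nine times per cell, both ends are distributed in this way. Hence the first sum in Lemma 1 has expectation at most
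$$\text{planned cost}+O\Big(\sum_{\text{loose fragments}}2^{\text{level}}\,\text{mass}^\alpha\Big).\tag{11}$$

In this sum, the untroubled fragments of an unmarked stub, or of a stub with an unused core, contribute $O(\text{fee})$. Those of any other stub contribute $O(\delta^\alpha+2^{-t})$ times its fee. The troubled fragments of an owner and level contribute $O(Z^3\beta_k(q))$.

**The cost of splitting.** We bound the second sum in Lemma 1 by letting *weight* flow away from the sinks. Each loose socket fragment and each non-principal plug fragment creates weight $\text{mass}^\alpha$.

Weight created at a socket fragment in $C'$ is handed at no cost to every cell $C$ with $F(C,C')>0$. There it is divided among the loose plug fragments in proportion to mass. By the classification of links above, the weight reaching a vertex in this way bounds, up to a constant factor, the expected sum of $f^\alpha$ over its non-free links.

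From there, the weight follows the backward walk and pays the length of each link it uses. Rotations in different layers are independent, so the walk may use expected flows. It moves as follows.

- From a vertex, it goes to its socket fragments in proportion to mass.
- From a paired core, it goes to the partner.
- From a loose fragment, it goes through a channel to the loose plug fragments of a cell, in proportion to mass.

A payment is *clean* if the weight has met only untroubled fragments, including both ends of the current link.

*Clean payments.* We claim that a unit of weight at a vertex whose plug has home $h$ makes clean payments of $O(2^h)$. Its untroubled socket fragments at level $h+j$, for $j\ge1$, hold at most a $2\delta^j$ fraction of its load. An untroubled plug fragment at level $k$ has home at most $k$, unless it is a relocated core. In that case its home is $k+t$, and it is reached with probability at most $2^{-t}$. Since $\delta\le1/8$, the claim follows by induction from the sources.

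For the same reason, weight created at a loose socket fragment of level $k$ makes clean payments of $O(2^k)$ per unit. The untroubled non-principal fragments of a plug of load $w$ create weight $O(\delta^\alpha w^\alpha)$. So the clean payments obey the same bounds as the sum in (11).

*Other payments.* Fix $z\ge1$, and discard weight as soon as it meets a fragment with $Z>z$. Write $X\preceq Y$ for $X\lesssim z^{O(1)}Y$. The remaining fragments are at most $\log z+t+2$ levels from their original pieces. The preceding induction therefore shows that a unit of weight at a fragment of a level-$k$ piece pays $\preceq2^k$ for its current and all later links.

Consider a piece of mass $p$, level $k$ and owner $q$. Let $X\ge\tilde x_k(q)/2$ be the total mass of its stretch. We claim that the total weight on its fragments is
$$\preceq\frac{\text{charge}}{2^k}\quad\text{for a socket},\qquad\preceq p^\alpha+\frac{p\,\gamma_k(q)}{2^kX}\quad\text{for a plug}.\tag{12}$$

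We use induction from the sinks. By (6), the bound for plugs implies that a vertex $v$ of load $w$ receives weight $\preceq w\varphi(v)$. This gives the bound for its sockets.

Now consider the plugs of the same layer as these sockets. The relevant socket fragments in a cell $C'$ come from pieces in $\preceq1$ cells, each with budget $\preceq b(C')$. The charge of the relevant pieces in each such cell is at most $2z$ times its budget, by (5). So a loose plug fragment of mass $p'$ in a cell $C$ receives weight
$$\preceq\frac{p'\,b(C)}{2^{\operatorname{lev}(C)}M(C)}.$$
There are three kinds of plug fragments.

- A fragment that Step 1 put at level $k'$ has mass at most $6p\tilde x_{k'}/X$. By the definition of $\gamma_k$, it receives $\preceq p\gamma_k/(2^kX)$. By (3), this remains true if Step 3 passes it to the parent.
- A relocated core has mass below the threshold $\theta$ of its new cell. By (7), it receives $\preceq p^\alpha$.
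- A paired core receives $\preceq p^\alpha$, by the condition on marked sockets.

The weight created by the plug piece itself is also $\preceq p^\alpha$. This proves (12).

Attribute each payment that is not clean to an owner and level with the largest $Z$ that its weight has met. Apply (12) with $z=Z$, and sum over the pieces of this owner and level. On the plug side their masses sum to at most $X$. So the attributed payments are $\lesssim Z^{O(1)}(\beta_k(q)+\gamma_k(q))$.

The values $\beta_k(q)$ and $\gamma_k(q)$ are determined by the state of $q$. By (10), for small $\xi$ all troubled terms together have expectation at most $\eta\,\mathbb E\sum(\beta+\gamma)$. The unused cores add $\lesssim\eta\,\mathbb E\sum b$. For small $\eta$, the last term of (9) covers both. The remaining terms are covered by (9) with $\Gamma$ depending only on $\alpha$ and $\lambda$. ∎

We run the algorithm for all polynomially many translations and return the cheapest layout. Theorem 4 and Lemmas 7 and 8 give expected cost $(1+O(\varepsilon))\operatorname{opt}$. Rescaling $\varepsilon$ yields our main result.

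**Theorem 9.** *For every fixed $\alpha\in(0,1)$, $\lambda\ge1$ and $\varepsilon>0$, there is a randomized polynomial-time algorithm with the following guarantee. For each feasible FLaMECaST instance in the plane, with any number of sinks and arbitrary capacities, it returns a valid layout of expected cost at most $(1+\varepsilon)\operatorname{opt}$.*

## 6 Conclusion

For a fixed number of layers and a fixed positive exponent, FLaMECaST in the plane has a randomized approximation scheme without restrictions on positions, sinks or capacities. The degree of the polynomial is very large, and we do not expect the algorithm to be practical.

The proof uses each of these assumptions. For $\alpha=0$, splitting off a small fraction of a load is no longer cheap. Our constants grow exponentially with $\lambda$ before they enter the exponent of the running time. The boundary encoding of Lemma 3 relies on cell boundaries being one-dimensional. We leave these three cases open, as well as derandomization.

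Theorem 4 does not involve geometry. It may help with other approximation schemes that are quasi-polynomial because they round logarithmically many counts.
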